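# Instance-Optimal Adaptive Noisy Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adaptive completion of an $m\times n$ matrix that is the sum of a rank-$r$ matrix with $\mu$-incoherent column space and arbitrary noise of norm at most $\epsilon$ in each column. The number of entries needed to recover every column with error $O(\epsilon)$ is nearly linear for some matrices, and is $\Omega(mn)$ for others of the same rank and coherence. We give one algorithm that is nearly optimal on every matrix.

Take any algorithm with error $\tau\epsilon$ that remains correct when the noise and coherence bounds are doubled. It may be designed for the very matrix at hand. Our algorithm has error $O(\tau\epsilon)$ and, up to a factor $O(\log^3 mn)$, observes no more entries than that algorithm does, plus $\tau^2r(m+\mu n)$. For constant $\tau$, the extra term is essentially the cost of noiseless completion, and the algorithm runs in polynomial time. The upper and lower bounds are both given by a fractional covering number of the columns.

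## 1 Introduction

Matrix completion was first studied under passive sampling. Nuclear norm minimization recovers a low-rank matrix from random entries when its row and column spaces are both incoherent (Candès and Recht, 2009), and the optimal rate for this problem is now known (Hariri, 2026).

Adaptive sampling removes the assumption on the row space. Krishnamurthy and Singh (2014) test each column against the current subspace on a few entries, and observe the whole column when the test fails. Without noise, this takes $\widetilde O(r(m+\mu n))$ entries.

Balcan and Zhang (2016) considered adversarial noise of norm $\epsilon$ in each unit column. They state an error bound of $O(\frac md\sqrt{r\epsilon})$ for every column, where $d$ is the number of samples per column. Ramazanli (2022), the starting point of this paper, lets $d$ depend on a running estimate of the angle between the true and the estimated subspace. The aim is that matrices with favourable geometry should cost fewer observations.

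That proposal raises a general question. *How many entries does a given matrix require, and can one algorithm match this number on all matrices at once?* We answer both parts up to logarithmic factors, a constant factor in the error, and an additive term that is linear in the dimensions. We assume nothing about the row space, the condition number or the size of $\epsilon$.

Our criterion is instance optimality (Fagin, Lotem and Naor, 2003). In query models, its benchmark is randomized certificate complexity (Aaronson, 2008; Grossman, Komargodski and Naor, 2020), and our lower bound is a fractional certificate argument.

The closest geometric result is due to Lattimore, Szepesvári and Weisz (2020), following Du et al. (2020). They characterize the worst-case number of queries that a zero-error algorithm needs to estimate one vector lying near a *known* subspace. Here both factors of the matrix are unknown, and we compete with randomized algorithms on each input separately. We know of no earlier guarantee of this kind for completion under bounded noise.

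## 2 Preliminaries

We write $A_{:t}$ for a column of $A$, $A_{i:}$ for a row, and $A_{I:}$, $A_{:J}$ for submatrices. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and
$$\|A\|_c=\max_t\|A_{:t}\|.$$
The orthogonal projection onto a subspace $W$ is $\mathcal P_W$. For a set $B\subseteq[m]\times[n]$, the matrix $A_B$ agrees with $A$ on $B$ and is zero elsewhere. For $p\in\mathbb R_+^n$, let
$$|p|=\sum_sp_s,\qquad p(B)=\sum_{(i,s)\in B}p_s .$$

We fix $r$, $1\le\mu\le m/r$, $\epsilon>0$, $\tau\ge2$ and $0<\delta\le1/3$, and put
$$\beta=\mu r/m,\qquad \ell=\lceil10\log(mn/\delta)\rceil,\qquad K=10^4 .$$
Constants in $O(\cdot)$ are absolute, and $\widetilde O$ hides powers of $\ell$.

*Definition (instances).* The class $\mathcal C(r,\mu,\epsilon)$ consists of the pairs $(M,L)$ such that $\|M-L\|_c\le\epsilon$ and the columns of $L$ lie in a subspace $U$ with
$$\dim U\le r,\qquad \max_i\|\mathcal P_Ue_i\|^2\le\mu r/m .$$

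An algorithm adaptively observes entries of a fixed $M$ and outputs $\widehat L$. It is *$\eta$-accurate* on a class if, for every pair in the class, $\|\widehat L-L\|_c\le\eta$ with probability at least $2/3$. Its *cost* on $M$ is the expected number of distinct entries it observes.

Earlier analyses bound the angle between subspaces by adding one term per basis vector, following Balcan, Blum and Vempala (2015). We cannot use that recursion, because the errors can multiply. For example, take
$$\tilde u_1=e_1,\qquad u_1=e_1+\gamma^3(e_4+e_5),\qquad u_j=\tilde u_j=e_{j-1}+\gamma e_j\quad(j=2,3,4).$$
The perturbation is $O(\gamma^3)$ and each new direction enters at angle $\arctan\gamma$, so the recursion gives $O(\gamma^2)$. Yet the span of the $u_j$ contains $e_5$, which is orthogonal to every $\tilde u_j$.

We use a different quantity. Let
$$\mathcal G=\{G\in\mathbb R^{m\times m}:\ \|G\|\le1,\ \ \|G_{i:}\|\le\sqrt\beta\text{ for all }i\}.$$
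This set is convex and contains $\mathcal P_U$. It is closed under permuting, negating or zeroing rows, and under right multiplication by orthogonal projections.

*Definition (covers).* A vector $p\in[0,1]^n$ is an *$(x,y)$-cover* of $X\in\mathbb R^{m\times n}$ if, for every $G\in\mathcal G$ and every set $B$ of entries,
$$p(B)<1\ \text{ and }\ \|(GX)_{B^c}\|_c\le x\quad\Longrightarrow\quad\|GX\|_c\le y .$$
The *covering number* $\kappa_\tau(L)$ is the least value of $|p|$ over all $(6\epsilon,12\tau\epsilon)$-covers of $L$.

Informally, sampling column $s$ at rate $p_s$ detects every large perturbation $GL$, even after part of it is hidden in the noise. A minimum cover solves a finite linear program, with one constraint $p(B)\ge1$ for each $B$ that admits a violating $G$. Applying the definition to $G/\lambda$ shows that an $(x,y)$-cover is also a $(\lambda x,\lambda y)$-cover for every $\lambda\ge1$.

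## 3 Main Results

Throughout, $(M,L)\in\mathcal C(r,\mu,\epsilon)$ and $\zeta=M-L$. Our benchmark is
$$\mathrm{OPT}_\tau(M)=\inf\{\text{cost of }\mathcal A\text{ on }M:\ \mathcal A\text{ is }\tau\epsilon\text{-accurate on }\mathcal C(r,2\mu,2\epsilon)\}.$$
The infimum is taken for each $M$ separately. The competitor may have $M$ and $L$ built in, and then it only needs to check that its input is as expected.

There are two difficulties in matching it. The best check depends on the unknown $L$. Also, repeating the check after each new direction is found would lose a factor $r$.

We compute a check from a rough estimate of the matrix, and use it to estimate the residual norms of all columns at once. These estimates remain usable while the subspace grows, so one sweep halves the error. The subroutine $\mathrm{PROJ}(v,W,\gamma)$ of Lemma 13 samples entries of $v$ and returns a vector of $W$ within $\gamma\|v\|$ of $\mathcal P_Wv$.

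---

**CEBN: Cover-guided estimation for bounded noise.**

**Input:** $r,\mu,\epsilon,\tau,\delta$.

**Initialize:** $W$ and $Y$ as in Lemma 5, and $\eta=12r\sqrt{mn}\,\epsilon$.

**While** $\eta\ge K\tau\epsilon$, run the following *phase* with $a=\eta/(K\tau)$.

1. For all $t$, set $X_{:t}=Y_{:t}+\mathrm{PROJ}(M_{:t}-Y_{:t},W,1/(K\tau))$. Write $R=M-X$.
2. Compute a $(4a,110\tau a)$-cover $p$ of $X$ with minimum $|p|$.
3. Run NORMS to get estimates $\rho_t$ of $\|R_{:t}\|^2$.
4. For $t=1,\dots,n$, compute $y=\mathrm{PROJ}(R_{:t},W,1/500)$.
   - If $\rho_t-\|y\|^2>\eta^2/8$, observe all of $M_{:t}$, add it to $W$, and set $Y_{:t}=M_{:t}$.
   - Otherwise set $Y_{:t}=X_{:t}+y$.
5. Replace $\eta$ by $\eta/2$.

**Output:** $\widehat L=Y$.

---

The subroutine NORMS keeps an *envelope* $b\in\mathbb R_+^m$. The excess of the residual over the envelope is
$$Z_{is}=\max(|R_{is}|-b_i,0).$$

A *probe* at $(i,s)$ observes $z=Z_{is}$ and stops if $z=0$. Otherwise it samples each entry of column $s$ independently with probability $\varrho=\min(1,\ell z^2/a^2)$, and computes
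$$F=\varrho^{-1}\sum_{j\text{ sampled}}\min(Z_{js},z)^2 .$$
If $F>8a^2$, it observes the whole column. In that case the probe *fires* if $\|Z_{:s}\|>2a$.

---

**NORMS: Estimation of all residual norms.**

1. Find $\Pi\in\mathcal G$ with $\|\Pi X-X\|_c\le3\eta$, and abort if none is found. Start with $b=b^0$, where
$$b^0_i=\max_t|(\Pi X-X)_{it}|+2\eta\sqrt\beta .$$
2. Run $T=\lceil m|p|\rceil$ rounds. In each, probe an entry $(i,s)$ drawn with probability $p_s/(m|p|)$. If the probe fires, replace $b$ by $b+Z_{:s}$. Then freeze $b$ at its value at the start of a uniformly random round. If $T=0$, keep $b^0$.
3. Define a *coin* for each row $i$. A flip probes each $(i,s)$ independently with probability $p_s$. It shows heads if some probe fires, or if an independent event of probability $\min(1,b_i^2/a^2)$ occurs.
4. Flip the coin of each row $i$. On tails, set $w_i=0$. On heads, observe the whole row, and let $w_i$ be the number of further flips up to and including the next head. Set $V_t=\sum_iw_iR_{it}^2$.
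5. Repeat step 4 independently. Let $\rho_t$ be the median of $O(\ell)$ averages, each of $10^7$ copies of $V_t$.

---

Step 2 uses the standard online-to-batch conversion by random stopping. The weights in step 4 use the geometric resampling of Neu and Bartók (2013).

**Theorem 1.** *For every $(M,L)\in\mathcal C(r,\mu,\epsilon)$, the following hold.*

*(a)* $\mathrm{OPT}_\tau(M)\ge m\kappa_\tau(L)/3$.

*(b) With probability at least $1-\delta$, CEBN returns $\widehat L$ with $\|\widehat L-L\|_c\le(K+1)\tau\epsilon$. Its cost is*
$$O\big(\ell^3[\,m\kappa_\tau(L)+\tau^2r(m+\mu n)\,]\big)\ \le\ O\big(\ell^3[\,\mathrm{OPT}_\tau(M)+\tau^2r(m+\mu n)\,]\big).$$

*(c) If step 2 uses the approximate cover of Lemma 11, CEBN runs in expected polynomial time. The error bound is unchanged, and the cost is*
$$O\big(\tau^2\ell^3[\,m\kappa_\tau(L)+r(m+\mu n)\,]\big).$$

Here time counts arithmetic operations, and is polynomial in $m,n,\tau,\ell$ and $\log(2+\|M\|_c/\epsilon)$. We have not optimized the constants, and we do not know whether the factors $\tau^2$ are necessary.

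For square or wide matrices, the additive term disappears if the competitor must also tolerate a larger rank and coherence.

**Corollary 2.** *Suppose $m\le\mu n$, and let $\mathcal A$ be $\tau\epsilon$-accurate on $\mathcal C(2r,8\mu,2\epsilon)$. On every instance in $\mathcal C(r,\mu,\epsilon)$, polynomial-time CEBN costs at most $O(\tau^2\ell^3)$ times as much as $\mathcal A$.*

The next statement shows how widely the covering number varies.

**Proposition 3.**

*(a) If every column of $L$ is a combination of the columns $L_{:J}$ with coefficients of $\ell_1$-norm at most $2\tau$, then $\kappa_\tau(L)\le|J|$.*

*(b) If $\|L\|_c\le1$, then $m\kappa_\tau(L)\le n\min\{m,\ \mu r/(\tau\epsilon)^2\}$.*

*(c) Suppose $18\tau\epsilon\le1$, and the columns of $L$ are unit vectors with $|\langle L_{:s},L_{:t}\rangle|\le1/(3\tau)$ for $s\ne t$. Then $\kappa_\tau(L)\ge n/\lceil(18\tau\epsilon)^2/\beta\rceil$, which matches (b) up to a constant.*

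Without being told which structure is present, CEBN therefore has these guarantees:

- If all columns of $L$ are convex combinations of $r$ of them, the error is $O(\epsilon)$ at cost $\widetilde O(r(m+\mu n))$.
- If they lie in $h$ subspaces of dimension $d$, then with $\tau=2\sqrt d$ the error is $O(\sqrt d\,\epsilon)$ at cost $\widetilde O(mhd+dr(m+\mu n))$. This uses Lemma 14(c).
- For arbitrary unit columns and $\epsilon\le1$, the error is $O(\epsilon)$ at cost $\widetilde O(mr+n\mu r/\epsilon^2)$.

Part (c) adapts the construction of Du et al. (2020). Random unit vectors in an $r$-dimensional $U$ satisfy its hypothesis once $r\ge C\tau^2\log n$. For small $\epsilon$, such a matrix requires $mn/3$ entries.

Now append to that matrix an orthonormal basis of $U$ scaled by $\sqrt r$. By (a), the covering number drops from $n$ to at most $r$. A competitor that must complete each column before seeing the next still pays $mn/3$. So revisiting columns is necessary for instance optimality.

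**Proof of Theorem 1.** Part (a) is Lemma 4. For (b) and (c), we show that the following invariant holds before and after every phase, as long as no randomized estimate has failed:
$$\text{the columns of }Y\text{ lie in }W,\qquad\|M-Y\|_c\le\eta. \tag{1}$$
Lemma 5 gives (1) initially, with $\dim W\le r$.

*Steps 1–3.* In every phase $a\ge\epsilon$. Step 1 gives $\|X-\mathcal P_WM\|_c\le a$. Hence
$$\|X-\mathcal P_WL\|_c\le2a,\qquad\|R\|_c\le2\eta,\qquad\|L-X\|_c\le2\eta. \tag{2}$$
By Lemma 6, the cover in step 2 has $|p|\le\kappa_\tau(L)$. With Lemma 11 it has $|p|=O(\tau^2\kappa_\tau(L)+1/m)$. In both cases Lemma 7 gives
$$\big|\rho_t-\|R_{:t}\|^2\big|\le\eta^2/50\quad\text{for all }t .$$

*The error halves.* During step 4, let $W$ denote the current subspace. It contains $X_{:t}$, so
$$\operatorname{dist}(M_{:t},W)^2=\|R_{:t}\|^2-\|\mathcal P_WR_{:t}\|^2 .$$
We have $\|y-\mathcal P_WR_{:t}\|\le\eta/250$, so $\|y\|^2$ is within $\eta^2/50$ of $\|\mathcal P_WR_{:t}\|^2$. The statistic $\rho_t-\|y\|^2$ is therefore within $\eta^2/25$ of the squared distance. A column that is not added satisfies
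$$\|M_{:t}-Y_{:t}\|^2\le\Big(\frac18+\frac1{25}+\frac1{250^2}\Big)\eta^2<\frac{\eta^2}4 .$$
A column that is added has $Y_{:t}=M_{:t}$. This restores (1).

*The dimension grows by less than $2r$.* We use a determinant argument, as in DeVore, Petrova and Wojtaszczyk (2013). Each added column is at distance more than $\eta/4$ from the current subspace, since $\frac18-\frac1{25}>\frac1{16}$.

Suppose that $2r$ columns are added in one phase. Project them onto the orthogonal complement of the subspace held at the start of the phase, and let $\sigma_1\ge\dots\ge\sigma_{2r}$ be the singular values of the resulting matrix. Their product equals the product of the successive distances.

The projected columns have norm at most $\eta$ and lie within $\epsilon$ of a subspace of dimension at most $r$. Hence $\sum_{j\le r}\sigma_j^2\le2r\eta^2$ and $\sum_{j>r}\sigma_j^2\le2r\epsilon^2$. By the AM–GM inequality,
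$$(\eta/4)^{2r}<\prod_j\sigma_j\le(2\eta\epsilon)^r .$$
This gives $\eta<32\epsilon$, a contradiction.

*Total cost.* There are $O(\log(2mn))$ phases, so $\dim W\le k$ throughout for some $k=O(r\ell)$. In one phase, step 1 costs $O(nk\ell\tau^2)$ and step 4 costs $O(nk\ell+mr)$. Adding the cost in Lemma 7, a phase costs
$$O\big(\ell^2[\,m|p|+\tau^2r(m+\mu n)\,]\big).$$
Summing over the phases gives the stated bounds.

Besides the initialization, there are $3n$ estimates per phase. Each fails with conditional probability at most $e^{-\ell}$, so the probability of any failure is at most $\delta/(mn)$. Since there are only $mn$ entries, failures add at most $1$ to the cost.

On exit $\eta<K\tau\epsilon$, and (1) gives the error bound.

Apart from step 2, the algorithm uses linear algebra, Lemma 14(b), one convex program per phase for $\Pi$, and polynomially many samples in expectation. Together with Lemma 11, this proves the time bound in (c). ∎

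**Lemma 4.** $\mathrm{OPT}_\tau(M)\ge m\kappa_\tau(L)/3$.

*Proof.* Let $\mathcal A$ be $\tau\epsilon$-accurate on $\mathcal C(r,2\mu,2\epsilon)$. Let $P_{is}$ be the probability that it observes $(i,s)$ on input $M$, and put $q_s=\frac1m\sum_iP_{is}$. Its cost is $m|q|$. It suffices to show that $p_s=\min(1,3q_s)$ defines a $(6\epsilon,12\tau\epsilon)$-cover of $L$.

Take $G\in\mathcal G$ and $B$ with $\|(GL)_{B^c}\|_c\le6\epsilon$ and $\|GL\|_c>12\tau\epsilon$. Set
$$D=GL/6,\qquad L'=L+D,\qquad M'=M+D_B .$$
Then $\|M'-L'\|_c=\|\zeta-D_{B^c}\|_c\le2\epsilon$. For $u\in U$ and $u'=u+Gu/6$, we have
$$|u'_i|\le\tfrac76\sqrt\beta\,\|u\|,\qquad\|u'\|\ge\tfrac56\|u\| .$$
Since $(7/5)^2<2$, it follows that $(M',L')\in\mathcal C(r,2\mu,2\epsilon)$.

Run $\mathcal A$ on $M$ and $M'$ with the same random seed. Both runs succeed with probability at least $1/3$. Their outputs then differ, because $\|L-L'\|_c>2\tau\epsilon$. The runs coincide until an entry of $B$ is observed, so
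$$\sum_{(i,s)\in B}P_{is}\ge1/3 .$$
The same holds after any permutation is applied to the rows of both $G$ and $B$. Averaging over permutations gives $q(B)\ge1/3$, and hence $p(B)\ge1$. ∎

**Lemma 5.** *From $O(\mu rn\ell+mr)$ entries one can compute a subspace $W$ of dimension at most $r$ and a matrix $Y$ with columns in $W$ such that $\|M-Y\|_c\le12r\sqrt{mn}\,\epsilon$ with probability at least $1-e^{-\ell}$.*

*Proof.* Draw $d=\lceil16\mu r\ell\rceil$ rows $i_1,\dots,i_d$ uniformly and independently, and observe them. Let $\Omega$ be the set of rows drawn. Apply Lemma 14(a) to the outer products of the sampled rows of an orthonormal basis of $U$. With the stated probability, every $u\in U$ satisfies $\sum_ju_{i_j}^2\ge\frac d{2m}\|u\|^2$, and therefore $\|u\|\le\sqrt{2m}\,\|u_\Omega\|$.

Let $A$ be a best rank-$r$ Frobenius approximation of $M_{\Omega:}$. Then $\|A-M_{\Omega:}\|_F\le\sqrt n\,\epsilon$, so $\|A-L_{\Omega:}\|_c\le2\sqrt n\,\epsilon$. By Lemma 14(b), choose $J$ with $|J|\le r$ and $A_{:t}=A_{:J}c_t$, where $\|c_t\|_\infty\le2$. Observe $M_{:J}$, let $W$ be its span, and set $Y_{:t}=M_{:J}c_t$.

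Since $1+\|c_t\|_1\le3r$, the vector $u=L_{:t}-L_{:J}c_t\in U$ satisfies $\|u_\Omega\|\le6r\sqrt n\,\epsilon$. Hence
$$\|M_{:t}-Y_{:t}\|\le\|u\|+3r\epsilon\le12r\sqrt{mn}\,\epsilon.\qquad∎$$

**Lemma 6.** *If $a\ge\epsilon$ and $\|X-\mathcal P_WL\|_c\le2a$, then $X$ has an $(8a,21\tau a)$-cover $p^*$ with $|p^*|=\kappa_\tau(L)$.*

*Proof.* Let $p^*$ attain $\kappa_\tau(L)$. By scaling, it is a $(10a,20\tau a)$-cover of $L$. Suppose $G\in\mathcal G$, $p^*(B)<1$ and $\|(GX)_{B^c}\|_c\le8a$. Then $G\mathcal P_W\in\mathcal G$ and $\|(G\mathcal P_WL)_{B^c}\|_c\le10a$. Therefore $\|G\mathcal P_WL\|_c\le20\tau a$, and $\|GX\|_c\le20\tau a+2a\le21\tau a$. ∎

The next lemma is the main step. Lemmas 8–10 are stated under its hypotheses.

**Lemma 7.** *Suppose that (2) holds with $a=\eta/(K\tau)\ge\epsilon$, that $k\ge\max(r,\operatorname{rank}X)$, and that $p$ is a $(4a,110\tau a)$-cover of $X$. Then, for each $t$, NORMS gives*
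$$\big|\rho_t-\|R_{:t}\|^2\big|\le\eta^2/50$$
*with probability at least $1-e^{-\ell}$. Its expected cost is $O(\ell^2m|p|+\ell\tau^2(mk+nk+\mu rn))$.*

*Proof.* Step 1 does not abort, because $\|\mathcal P_UX-X\|_c\le\|L-X\|_c\le2\eta$.

Condition on the frozen envelope, and let $\pi_i>0$ be the probability that coin $i$ shows heads. Given a first head, $w_i$ is geometric with parameter $\pi_i$. So the $w_i$ are independent, with
$$\mathbb Ew_i=1,\qquad\mathbb Ew_i^2\le2/\pi_i .$$

Fix $t$ and let $I=\{i:R_{it}^2>20\eta^2\pi_i\}$. Since $\|R_{:t}\|^2\le4\eta^2$, we have $\sum_{i\in I}\pi_i\le1/5$. By Lemma 8, the rows in $I$ contribute to $V_t$ a nonnegative variable of mean at most $(221\eta/K)^2$. The other rows contribute a variable of variance at most
$$\sum_{i\notin I}2R_{it}^4/\pi_i\le40\eta^2\|R_{:t}\|^2\le160\eta^4 .$$
The average $\bar V_t$ of $10^7$ copies therefore satisfies
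$$\mathbb E\big|\bar V_t-\|R_{:t}\|^2\big|\le\Big(2(221/K)^2+\sqrt{160/10^7}\Big)\eta^2\le\frac{\eta^2}{200}.$$
By Markov's inequality, its error is at most $\eta^2/50$ with probability at least $3/4$. Taking the median gives the claimed probability.

For the cost, let $\phi_{is}$ be the probability that a probe at $(i,s)$ fires, and put
$$\Phi(b)=\sum_{i,s}p_s\phi_{is}.$$
In one run of step 4, the number of flips of coin $i$ is a stopping time with mean $1+\pi_i/\pi_i=2$. By Wald's identity and Lemma 9, the flips cost at most $36\ell m|p|+6m\Phi(b)$ in expectation. The fully observed rows cost
$$n\sum_i\pi_i\le n\big(\|b\|^2/a^2+\Phi(b)\big).$$
There are $O(\ell)$ runs. Lemma 10 bounds $\|b\|$, $\mathbb E\Phi(b)$ and the cost of step 2, which gives the result. ∎

**Lemma 8.** *If a set $I$ of rows has $\sum_{i\in I}\pi_i\le1/5$, then $\|R_{I:}\|_c\le221\eta/K$.*

*Proof.* By the definition of the coin,
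$$1-\pi_i=\big(1-\min(1,b_i^2/a^2)\big)\prod_s(1-p_s\phi_{is}).$$
For $i\in I$, this implies
$$b_i^2/a^2+\sum_sp_s\phi_{is}\le-\log(1-\pi_i)\le2\pi_i .$$
In particular $\|b_I\|\le a$. Let $B$ be the set from Lemma 9, and let $B'$ be its part in the rows $I$. Since $\phi_{is}\ge1/2$ on $B$, we also get $p(B')\le4/5$.

Put $G=(\mathcal P_U-\Pi)/2\in\mathcal G$. Then
$$R=2GX+(\Pi X-X)+\mathcal P_U(L-X)+\zeta .$$
The entries of $\mathcal P_U(L-X)$ have modulus at most $2\eta\sqrt\beta$. As $b\ge b^0$, it follows that
$$|R_{is}-2(GX)_{is}|\le b_i+|\zeta_{is}|. \tag{3}$$
Hence $2|(GX)_{is}|\le Z_{is}+2b_i+|\zeta_{is}|$.

Let $G'\in\mathcal G$ be $G$ with the rows outside $I$ set to zero. Lemma 9 gives
$$\|(G'X)_{(B')^c}\|_c\le\tfrac12(4a+2a+a)\le4a .$$
Since $p(B')<1$, the cover property yields $\|G'X\|_c\le110\tau a$. By (3),
$$\|R_{I:}\|_c\le220\tau a+2a\le221\tau a=221\eta/K.\qquad∎$$

**Lemma 9.** *For any envelope $b$, there is a set $B$ of entries with $\|Z_{B^c}\|_c\le4a$ and $\phi_{is}\ge1/2$ on $B$. The expected costs $c_{is}$ of the probes satisfy*
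$$\sum_{i,s}p_sc_{is}\le18\ell m|p|+3m\Phi(b).$$

*Proof.* Let $f_{is}=\sum_j\min(Z_{js},Z_{is})^2$ and $B=\{(i,s):f_{is}>16a^2\}$. If $Z_{is}$ is the largest entry of column $s$ outside $B$, then the entries of that column outside $B$ have squared norm at most $f_{is}\le16a^2$. This proves the first claim.

A probe with $Z_{is}>0$ has $\mathbb EF=f_{is}$. If $\varrho=1$, then $F=f_{is}$. Otherwise $\ell F/a^2$ is a sum of independent variables in $[0,1]$. Chernoff's bounds give two facts.

- If $(i,s)\in B$, then $\Pr(F\le8a^2)\le e^{-2\ell}$. Also $\|Z_{:s}\|^2\ge f_{is}>16a^2$, so $\phi_{is}\ge1/2$.
- If $\|Z_{:s}\|\le2a$, then $\Pr(F>8a^2)\le e^{-4\ell/3}\le1/m$.

The whole column is thus observed with probability at most $\phi_{is}+1/m$, and
$$c_{is}\le2+m\varrho+m\phi_{is}.$$
On $B$, use $\varrho\le2\phi_{is}$. Outside $B$, use $\varrho\le\ell Z_{is}^2/a^2$; these values sum to at most $16\ell$ in each column. Summing with weights $p_s$ proves the bound. ∎

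**Lemma 10.** *Let $N=8k\eta^2/a^2=O(k\tau^2)$. The frozen envelope satisfies*
$$\mathbb E\Phi(b)\le N,\qquad\|b\|^2/a^2=O(\tau^2(k+\mu r)).$$
*Step 2 of NORMS costs at most $18\ell T+3mN$ in expectation.*

*Proof.* Let $b_i^*=\max_t|(L-X)_{it}|$. Since $\operatorname{rank}(L-X)\le2k$, Lemma 12 gives $\|b^*\|^2\le8k\eta^2$. We track the vector $g=\max(b^*-b,0)$. Here maxima, minima and inequalities are coordinatewise.

Suppose a probe fires in column $s$, and let $v=\min(Z_{:s},g)$. Since $Z_{:s}\le g+|\zeta_{:s}|$, we have
$$\|v\|\ge\|Z_{:s}\|-\epsilon>a .$$
The update replaces $g$ by $g-v$. As $0\le v\le g$, this lowers $\|g\|^2$ by more than $a^2$. Hence at most $N$ probes fire in step 2.

Let $b^{(j)}$ be the envelope at the start of round $j$. That round fires with conditional probability $\Phi(b^{(j)})/(m|p|)$. Therefore
$$\sum_{j\le T}\mathbb E\Phi(b^{(j)})\le Nm|p| .$$
Dividing by $T$ gives $\mathbb E\Phi(b)\le N$. Combining the same inequality with Lemma 9 gives the cost bound. Both claims are trivial if $p=0$.

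Finally, $b_i$ is the maximum of $b_i^0$ and of $|R_{is}|$ over the at most $N$ columns used in updates. Since $|R_{is}|\le b_i^*+|\zeta_{is}|$,
$$\|b\|^2\le\|b^0\|^2+2\|b^*\|^2+2N\epsilon^2 .$$
Lemma 12 applied to $\Pi X-X$ gives $\|b^0\|^2\le(18k+8\mu r)\eta^2$. Thus $\|b\|^2=O((k+\mu r)\eta^2)$. ∎

**Lemma 11.** *If $X$ has an $(8a,21\tau a)$-cover $p^*$, then a $(4a,110\tau a)$-cover $p$ with $|p|=O(\tau^2|p^*|+1/m)$ can be computed from $X$ in polynomial time.*

*Proof.* Put $\Lambda=110\tau a$, and define the convex function
$$h(y)=\min\{\|z\|_1:\ \|y-z\|\le4a\}.$$
It has two properties.

1. If $\|y\|\le\Lambda$ and $y$ has norm at most $4a$ outside a set of $j$ coordinates, then $h(y)^2\le j\Lambda^2$, by Cauchy–Schwarz.
2. Every $y$ has norm at most $8a$ outside some set of at most $j=\lfloor h(y)^2/(16a^2)\rfloor$ coordinates. Indeed, after removing the $j$ largest entries of a minimizer $z$, the rest of $z$ has squared norm at most $h(y)^2/(j+1)\le16a^2$.

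Next we construct a small set of test directions. Consider the nonincreasing vectors in $\mathbb R^m$ that are constant on each block $[2^j,2^{j+1})$ and whose entries are powers of two in $[m^{-1/2},1]$. There are at most $4m^2$ of them. Let $\mathcal N$ consist of their normalizations.

Given a nonnegative nonincreasing unit vector $y$, define $v$ on block $j$ by rounding $\max(y_{2^j},m^{-1/2})$ up to a power of two. Then $v\ge y$ and
$$\|v\|^2\le4\Big(\sum_j2^jy_{2^j}^2+1\Big)\le12 .$$
So some member of $\mathcal N$ has inner product at least $1/4$ with $y$.

For $q\in\mathbb R^n_+$, define the convex set
$$\mathcal K(q)=\Big\{G\in\mathcal G:\ \|GX\|_c\le\Lambda,\ \ \sum_sq_s\,h(GX_{:s})^2\le\Lambda^2\Big\}.$$
It contains the Frobenius ball of radius $\min(\sqrt\beta,4a/\|X\|_c)$ about zero, and it is invariant under signed row permutations. For each $v\in\mathcal N$ and each $t$, maximize $\langle v,GX_{:t}\rangle$ over $\mathcal K(q)$ to additive accuracy $\Lambda/20$. This takes polynomial time (Grötschel, Lovász and Schrijver, 1988). There are two outcomes.

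*All values found are below $\Lambda/5$.* Then all the maxima are below $\Lambda/4$, and we accept $p=\min(q,1)$. To see that $p$ is a $(4a,\Lambda)$-cover, suppose $G$ and $B$ violate the definition. Then $q(B)=p(B)<1$. Scale $G$ down until $\|GX\|_c=\Lambda$. By property 1, $G\in\mathcal K(q)$. After a signed row permutation, a longest column of $GX$ is nonnegative and nonincreasing. One of the maxima is then at least $\Lambda/4$, a contradiction.

*Some value found is at least $\Lambda/5$.* Then we hold $G\in\mathcal K(q)$ with $\|GX\|_c>21\tau a$. Property 2 and the cover $p^*$ give
$$\sum_sp_s^*\,h(GX_{:s})^2\ge16a^2 .$$
Set $q^*=\Lambda^2p^*/(8a^2)$. Every $q'\ge q^*$ satisfies $\sum_sq'_sh(GX_{:s})^2\ge2\Lambda^2$, while the same sum for $q$ is at most $\Lambda^2$. We have thus separated $q$ from the box $q^*+[0,1/(mn)]^n$.

Run the ellipsoid method with these cuts on the simplex $\{q\ge0:|q|\le S\}$, for $S=1/m,2/m,4/m,\dots$ in turn. Move to the next $S$ when the ellipsoid has volume below $(mn)^{-n}$. Once $S\ge|q^*|+1/m$, the box lies in the simplex and is never cut, so some $q$ must be accepted. It satisfies
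$$|q|\le2|q^*|+2/m=O(\tau^2|p^*|+1/m).\qquad∎$$

The following bound also follows from the Kiefer–Wolfowitz theorem. We give a direct proof.

**Lemma 12.** *If $\operatorname{rank}D\le k$, then $\sum_i\max_tD_{it}^2\le k\|D\|_c^2$.*

*Proof.* Let $S$ keep one entry of largest modulus from each row of $D$, and be zero elsewhere. Its columns have disjoint supports. So $S=Q\Sigma$, where $\|Q\|\le1$ and $\Sigma$ is the diagonal matrix of the column norms of $S$. With $\|\cdot\|_*$ the nuclear norm,
$$\|S\|_F^2=\langle S,D\rangle=\langle Q,D\Sigma\rangle\le\|D\Sigma\|_*\le\sqrt k\,\|D\Sigma\|_F\le\sqrt k\,\|D\|_c\|S\|_F.\qquad∎$$

**Lemma 13.** *Given $W$ and $0<\gamma\le1$, there is a procedure $\mathrm{PROJ}(v,W,\gamma)$ that observes $O(\ell\dim W/\gamma^2)$ entries of $v$ and returns $y\in W$ with $\|y-\mathcal P_Wv\|\le\gamma\|v\|$, with probability at least $1-e^{-\ell}$.*

*Proof.* This is leverage score sampling combined with the median trick of Nemirovsky and Yudin (1983). We may assume $W\neq\{0\}$.

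Draw $i$ with probability $q_i=\|\mathcal P_We_i\|^2/\dim W$. The vector $v_i\mathcal P_We_i/q_i$ has mean $\mathcal P_Wv$ and second moment at most $\|v\|^2\dim W$. So an average of $O(\dim W/\gamma^2)$ copies is within $\gamma\|v\|/3$ of the mean with probability at least $3/4$.

Among $O(\ell)$ such averages, a strict majority are this accurate with probability at least $1-e^{-\ell}$. Among balls centred at one of the averages, take the smallest that contains a strict majority of them, and return its centre. This ball has radius at most $2\gamma\|v\|/3$ and contains an accurate average. ∎

**Proof of Corollary 2.** The cost of $\mathcal A$ on $M$ is at least $\mathrm{OPT}_\tau(M)$. By Theorem 1, it suffices to show that it is also at least $\mu rn/3$.

Let $j=\max(1,\lfloor1/(2\beta)\rfloor)$, so that $1/(4\beta)\le j\le1/\beta$. Let $v$ be the normalized indicator of a set $I$ of $j$ rows, and put $U'=U+\operatorname{span}(v)$. We claim that $\|\mathcal P_{U'}e_i\|^2\le16\beta$ for all $i$. This is trivial if $\beta>1/2$. Otherwise $\|\mathcal P_Uv\|^2\le j\beta\le1/2$, and
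$$\|\mathcal P_{U'}e_i\|^2\le\beta+\frac{(v-\mathcal P_Uv)_i^2}{\|v-\mathcal P_Uv\|^2}\le\beta+2\big(2\sqrt\beta+\sqrt{\beta/2}\big)^2\le16\beta .$$

Adding $3\tau\epsilon v$ to column $t$ of both $M$ and $L$ therefore gives a pair in $\mathcal C(2r,8\mu,2\epsilon)$. As in Lemma 4, $\mathcal A$ on input $M$ observes an entry of $I\times\{t\}$ with probability at least $1/3$. Averaging over $I$, it observes at least $m/(3j)\ge\mu r/3$ entries of column $t$ in expectation. Sum over $t$. ∎

**Proof of Proposition 3.** (a) Let $p$ be the indicator of $J$. If $p(B)<1$, then $B$ avoids the columns in $J$. So $\|(GL)_{B^c}\|_c\le6\epsilon$ gives $\|GL_{:J}\|_c\le6\epsilon$, and hence $\|GL\|_c\le12\tau\epsilon$.

(b) The entries of $GL$ have modulus at most $\sqrt\beta$. If a column has norm above $12\tau\epsilon$, and norm at most $6\epsilon$ outside $B$, then it has at least $(\tau\epsilon)^2/\beta$ entries in $B$. So $p_s=\min(1,\beta/(\tau\epsilon)^2)$ defines a cover.

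(c) Let $v$ be the normalized indicator of a set $I$ of $j=\lceil(18\tau\epsilon)^2/\beta\rceil$ rows. Then $G=18\tau\epsilon\,vL_{:t}^\top$ lies in $\mathcal G$. Column $t$ of $GL$ is supported on $I$ and has norm $18\tau\epsilon$. Every other column has norm at most $6\epsilon$. Taking $B=I\times\{t\}$ shows that every cover has $jp_t\ge1$. ∎

We close with the published facts used above.

**Lemma 14.**

*(a) (Tropp, 2012.) Let $H_j$ be independent positive semidefinite $d\times d$ random matrices with $\|H_j\|\le\beta$ and $\sum_j\mathbb EH_j=\lambda I$. Then*
$$\Pr\Big(\lambda_{\min}\Big(\sum_jH_j\Big)\le\lambda/2\Big)\le d\,e^{-\lambda/(8\beta)} .$$

*(b) (Awerbuch and Kleinberg, 2004.) From a finite set of vectors one can select, in polynomial time, a basis of their span in which every vector of the set has coefficients in $[-2,2]$.*

*(c) (Barvinok, 2014, Lemma 3.1.) Every compact set $S\subset\mathbb R^d$ has a subset $J$ of at most $4d$ points such that $S\subseteq3\sqrt d\,\operatorname{conv}(J\cup-J)$.*

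## References

- S. Aaronson. Quantum certificate complexity. *J. Comput. Syst. Sci.*, 2008.
- B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*, 2004.
- M.-F. Balcan, A. Blum and S. Vempala. Efficient representations for lifelong learning and autoencoding. *COLT*, 2015.
- M.-F. Balcan and H. Zhang. Noise-tolerant life-long matrix completion via adaptive sampling. *NeurIPS*, 2016.
- A. Barvinok. Thrifty approximations of convex bodies by polytopes. *Int. Math. Res. Not.*, 2014. arXiv:1206.3993.
- E. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.
- R. DeVore, G. Petrova and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.*, 2013.
- S. Du, S. Kakade, R. Wang and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.
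- R. Fagin, A. Lotem and M. Naor. Optimal aggregation algorithms for middleware. *J. Comput. Syst. Sci.*, 2003.
- T. Grossman, I. Komargodski and M. Naor. Instance complexity and unlabeled certificates in the decision tree model. *ITCS*, 2020.
- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- E. Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.
- A. Krishnamurthy and A. Singh. On the power of adaptivity in matrix completion and approximation. arXiv:1407.3619, 2014.
- T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- G. Neu and G. Bartók. An efficient algorithm for learning with semi-bandit feedback. *ALT*, 2013.
- I. Ramazanli. Adaptive noisy matrix completion. arXiv:2203.08340, 2022.
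- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
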